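# How Much Can Meta-Caches Learn? Accuracy and Learning Time of Large $k$-LRU Caches under Zipf Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-LRU algorithm filters requests through $k-1$ meta-caches, and is expected to approach the optimal static cache as $k$ grows, at the price of slower learning. We show that this price is exponential. We consider independent requests, levels of equal size $m$, and a library whose size $n$ is proportional to $m$, with $m\to\infty$. Error is the loss in hit probability in units of $mp_m$, where $p_m$ is the popularity of the $m$-th most popular item. Time is measured in units of $1/p_m$ requests.

Under Zipf$(\alpha)$ popularity, we prove that the limiting stationary error is $(1+o(1))/(2\alpha\ln^2k)$ as $k\to\infty$. We deduce that, however $k$ is chosen, reaching a small error $\varepsilon$ from a worst-case start takes time at least $\exp((1-o(1))/\sqrt{2\alpha\varepsilon})$, whereas counting requests takes time $O(1/\varepsilon)$. For Zipf–Mandelbrot popularity with a shift proportional to $m$, we show that the best learning time of $k$-LRU is $\exp(\Theta(\varepsilon^{-1/2}))$. Finally, for fixed $k$, the mixing time in these units is at most polylogarithmic in $m$. The earlier bound of Li, Shakkottai, Lui and Subramanian has the form $n^{\Theta(k^2m^2)}$.

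## I. Introduction

A cache in a content distribution network has to infer, from the requests that it sees, which items are worth storing. Popularities drift, so this inference must be both accurate and quick. Li, Shakkottai, Lui and Subramanian [1] made the tension precise by treating a caching algorithm as a learner. Its stationary distribution determines how accurately it learns, and its mixing time determines how fast.

One standard way to gain accuracy is to add *meta-caches*, which store item identities only. The $k$-LRU algorithm [2] places $k-1$ of them in front of the real cache, and an item may enter a level only if it is found in the preceding one. It was observed numerically in [1] that extra levels raise the hit probability and slow down convergence, with most of the gain coming from the first meta-cache. The same paper bounds the mixing time of $k$-LRU by a power of the library size whose exponent is quadratic in both $k$ and the cache size.

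How good can this trade-off be? If the mixing bound is merely loose, could a well-chosen number of levels give high accuracy in a short time?

***Main Contributions:*** We answer these questions for the exact $k$-LRU Markov chain, under independent requests with Zipf or Zipf–Mandelbrot popularity, when each level holds a fixed fraction of a large library.

The mixing bound is indeed loose. For fixed $k$, we determine the mixing time up to polylogarithmic factors (Theorem 2). For Zipf exponents below one, it is nearly linear in the library size.

Accuracy, however, improves very slowly with $k$. In the large-cache limit, the stationary error decays as $1/\ln^2k$, and we find the exact constant (Theorem 1). An item needs $k$ requests to cross $k$ levels, so the time to reach error $\varepsilon$ is at least exponential in $\varepsilon^{-1/2}$ (Theorem 3). This lower bound covers every choice of $k$, including choices that grow with the cache size. For Zipf–Mandelbrot laws with a shift proportional to the cache size, we match it up to the constant in the exponent (Theorem 4). A simple counting algorithm reaches the same error in time $O(1/\varepsilon)$, so the barrier belongs to $k$-LRU and not to the learning problem.

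***Related Work:*** Time-to-live (TTL) approximations for LRU go back to Fagin [4] and Che et al. [5]; see also [6]. Garetto, Leonardi and Martina [2] extended them to $k$-LRU. Under a further assumption of independence between levels, they showed convergence to the optimal static cache as $k\to\infty$; their theorem gives no rate.

The closest work to ours is that of Gast and Van Houdt [3]. They gave a TTL approximation of $k$-LRU without that assumption, and related it to the transient behavior of large caches. Our recursion (4) is their approximation in a different form. We need its validity in steady state, and include a proof. Our contributions are its asymptotic solution and the bounds on mixing and learning times.

Convergence rates for self-organizing lists were studied by Bitner [7] and Fill [8]. Recently, Coester [9] proved that the transposition rule, the list analogue of CLIMB, has nearly optimal stationary cost. Mizgerd [10] proved that it attains nearly optimal cost in polynomial time. Our counting benchmark uses the familiar idea of admission by recent frequency, as in TinyLFU [11].

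***Paper Organization:*** Section II describes the model, and Section III defines the learning time. We study stationary accuracy in Section IV, mixing time in Section V, and learning time in Section VI. Section VII concludes. The remaining proofs are in the Appendices.

## II. Preliminaries

***Traffic Model:*** The library is $[n]=\{1,\dots,n\}$. Requests are independent, and each is for item $i$ with probability $p_i$. The cache size is $m$, and $n=\lfloor bm\rfloor$ for a fixed $b>1$.

***Popularity Law:*** Fix $\alpha>0$ and $q\ge0$, and let $p_i\propto(i+qm)^{-\alpha}$. This is the Zipf law if $q=0$, and a Zipf–Mandelbrot law if $q>0$. All constants may depend on $\alpha,q,b$. Define

$$\lambda_i=\frac{p_i}{p_m}=f(i/m),\qquad f(u)=\Big(\frac{1+q}{u+q}\Big)^{\alpha}. \tag{1}$$

The image under $f$ of Lebesgue measure on $(0,b)$ has density

$$g(\lambda)=\gamma\,\lambda^{-1-1/\alpha}\,\mathbf 1\{f(b)<\lambda<f(0)\},\qquad \gamma=\frac{1+q}{\alpha}, \tag{2}$$

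where $f(0)=\infty$ if $q=0$. The function $g$ is bounded and is continuous at $1$. It satisfies $g(1)=\gamma$, $\int g=b$ and $\int_1^\infty g=1$.

In the proofs, item $i$ is requested according to a Poisson process of rate $\lambda_i$, independently of other items. This leaves the stationary distribution unchanged. One unit of time contains $1/p_m$ requests on average.

***Caching Algorithm:*** A state of $k$-LRU consists of lists $S_1,\dots,S_k$, each of $m$ distinct items. Only $S_k$ stores real content. Put $S_0=[n]$. On a request for $i$, every level $l\ge1$ is updated according to the state just before the request:

- If $i\in S_l$, then $i$ moves to the front of $S_l$.
- If $i\in S_{l-1}\setminus S_l$, then $i$ is inserted at the front of $S_l$, and the last item is evicted.
- Otherwise $S_l$ is unchanged.

Call a time interval *quiet* if fewer than $m$ distinct items are requested in it.

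**Lemma 1.** *There are $a,c_0>0$ such that an interval of length $2a$ is quiet with probability at least $1-e^{-c_0m}$. During a quiet interval, no item is evicted from any level after it has been requested in that interval. In particular, after $j$ such requests it belongs to levels $1,\dots,\min(j,k)$.*

*Proof:* The number of distinct items requested is a sum of independent indicators, with mean at most $m\int_0^b(1-e^{-2af(u)})\,du$. For small $a$ this is at most $m/2$, and Hoeffding's inequality applies. Between the last request for an item and its eviction, at least $m$ other items must be requested. ∎

## III. Learning Error and Learning Time

The best cache content is $[m]$. We define the error of a set $S$ of $m$ items as its normalized loss in hit probability:

$$\operatorname{err}(S)=\frac{\sum_{i\le m}p_i-\sum_{i\in S}p_i}{mp_m}=\frac1m\sum_{i\in S\triangle[m]}|\lambda_i-1|. \tag{3}$$

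The optimal miss probability is $\Theta(mp_m)$, so this is the relative excess miss probability up to a constant factor. We use it in place of the $\tau$-distance of [1], which also charges for the order of items within the cache.

For an algorithm $A$, let $e_A(t)$ be the expected error of the real cache after $t$ requests, maximized over initial states. By the Markov property, $e_A(t)$ is non-increasing, and it is never smaller than the stationary expected error. The *learning time* is

$$t_A(\varepsilon)=\min\{t: e_A(t)\le\varepsilon\},$$

with $\min\emptyset=\infty$. The *mixing time* $t_{\rm mix}$ is the number of requests needed, from the worst initial state, to come within total variation distance $1/4$ of stationarity.

## IV. Steady State Accuracy

### A. The Large-Cache Limit

For $\lambda>0$, put $x_0(\lambda)=1$. For $l\ge1$, define successively

$$D_l(\lambda)=\sum_{s=0}^{l-1}\frac1{x_s(\lambda)},\qquad x_l(\lambda)=\frac{e^{\lambda T_l}-1}{e^{\lambda T_l}-1+D_l(\lambda)},\qquad \int x_l\,g\,d\lambda=1. \tag{4}$$

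The last equation determines $T_l>0$, because the integral increases continuously from $0$ to $b$ with $T_l$. We have $D_l\ge l$ and $D_{l+1}>D_l$, and hence $T_{l+1}>T_l$. Also,

$$D_1=1,\qquad D_{l+1}=1+\frac{D_l}{1-e^{-\lambda T_l}}. \tag{5}$$

Thus $D_l$ is non-increasing in $\lambda$, and $x_l$ is increasing in $\lambda$.

**Proposition 1.** *For fixed $k$, as $m\to\infty$, the stationary expected error of $k$-LRU converges to*

$$R_k=\int|\lambda-1|\,\big|\mathbf 1\{\lambda>1\}-x_k(\lambda)\big|\,g(\lambda)\,d\lambda>0. \tag{6}$$

The proof is in Appendix B.

### B. Dependence on the Number of Levels

**Theorem 1.** *As $k\to\infty$,*

$$T_k=\ln k+1+o(1),\qquad R_k=\frac{\gamma+o(1)}{2\ln^2k}.$$

*Proof:* Put $L=\ln k$ and substitute $\lambda=1+y/L$. Write

$$X_k(y)=x_k(\lambda),\quad \xi_k(y)=\frac{k}{D_k(\lambda)}\in(0,1],\quad g_k(y)=g(\lambda),\quad \kappa_k=ke^{-T_k}.$$

Let $H(y)=\mathbf 1\{y>0\}$. The functions $g_k$ are uniformly bounded, and converge to $\gamma$ uniformly on bounded intervals. The last equation in (4) reads

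$$\int(X_k-H)\,g_k\,dy=0. \tag{7}$$

Let $\kappa=\limsup_k\kappa_k$ and $F(y)=(1-\kappa e^{-y})_+$. We will show that $\kappa_k\to1/e$ and $X_k\to F$. Constants in this proof do not depend on $k$.

*Step 1: $\kappa\le1$.* Suppose that $T_k\le L-\delta$ for some $\delta>0$ and infinitely many $k$. Let $\sigma(z)=1/(1+e^{-z})$. Since $D_k\ge k$, for these $k$ we have

$$X_k(y)\le\sigma(\lambda T_k-L)\le\sigma\big((1-\delta/L)y-\delta\big).$$

By (7) and dominated convergence,

$$0\le\gamma\int\big(\sigma(y-\delta)-H(y)\big)\,dy=-\gamma\delta,$$

a contradiction. In particular, $\kappa_k\le2$ and $T_k\ge L/2$ for large $k$.

*Step 2: A lower bound on $\xi_k$.* We claim that, for every $y$,

$$\liminf_k\xi_k(y)\ge F(y). \tag{8}$$

We may assume $\kappa e^{-y}<1$. For $\theta\in[0,1)$, let $\mu(\theta)$ be the average of $e^{-vy}$ over $v\in[\theta,1]$, and put $\mu(1)=e^{-y}$. The maximum $\mu^*$ of $\mu$ is $e^{-y}$ if $y\le0$, and is $(1-e^{-y})/y<1$ if $y>0$. Since $\kappa\le1$, we have $\kappa\mu^*<1$ in both cases. Choose $K>\kappa$ with $K\mu^*<1$.

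Iterating (5) gives

$$D_k(\lambda)=\sum_{s=1}^k\ \prod_{j=s}^{k-1}\big(1-e^{-\lambda T_j}\big)^{-1}.$$

Here $e^{-\lambda T_j}=(\kappa_j/j)^\lambda$, and $\lambda\to1$ as $k\to\infty$. So there is $j_0$ such that $-\ln(1-e^{-\lambda T_j})\le Kj^{-\lambda}$ for all $j\ge j_0$ and all large $k$. The factors with $j<j_0$ stay bounded. Moreover,

$$\sum_{j=s}^{k-1}j^{-\lambda}\le\frac{e^{|y|}}s+\int_s^kz^{-\lambda}dz=\frac{e^{|y|}}s+\mu\Big(\frac{\ln s}{L}\Big)\ln\frac ks.$$

Take $s=\lceil zk\rceil$ with $z\in(0,1)$. The $s$-th product is at most $Cz^{-K\mu^*}$, which is integrable, and its upper limit is at most $z^{-Ke^{-y}}$. The reverse Fatou lemma gives

$$\limsup_k \frac{D_k}{k}\le\int_0^1z^{-Ke^{-y}}dz=\frac1{1-Ke^{-y}}.$$

Letting $K\downarrow\kappa$ proves (8).

*Step 3: Tail bounds.* By (8), $\xi_k(1)\ge1/2$ for large $k$. By monotonicity, $D_k(\lambda)\le2k$ for all $y\ge1$. Now use $1-x_k\le D_ke^{-\lambda T_k}$ and $x_k\le e^{\lambda T_k}/k$. For large $k$, these give

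$$1-X_k(y)\le4e^{-y/2}\quad(y\ge0),\qquad X_k(y)\le\kappa_k^{-1}e^{y/2}\quad(-L<y\le0). \tag{9}$$

The first inequality is trivial for $y<1$.

*Step 4: The constraint imposed by the lower levels.* By (4), $\xi_k$ is the harmonic mean of $x_0,\dots,x_{k-1}$, so it is at most their arithmetic mean. For $\sqrt k\le s<k$ and $y\ge0$, inequality (9) at level $s$ gives $1-x_s(1+y/L)\le4e^{-y/4}$. Since $\int x_sg=1$, for every $Y>0$ we obtain

$$\int_{-Y}^Y\big(x_s(1+y/L)-H(y)\big)g_k\,dy\le\int_Y^\infty\big(1-x_s(1+y/L)\big)g_k\,dy\le Ce^{-Y/4}.$$

The levels $s<\sqrt k$ have vanishing weight in the arithmetic mean. Hence, with $C$ independent of $Y$,

$$\limsup_k\int_{-Y}^Y(\xi_k-H)\,dy\le Ce^{-Y/4}. \tag{10}$$

If $\kappa=0$, then by (8) the left side equals $Y$, which is impossible for large $Y$. So $\kappa>0$.

*Step 5: $\kappa=1/e$.* Take a subsequence along which $\kappa_k\to\kappa$. Write $v=\kappa e^{-y}$. For each $y$, (4) gives $X_k=\xi_k/(\xi_k+v)+o(1)$. For $\xi\in[F(y),1]$,

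$$\xi-\frac{\xi}{\xi+v}=\frac{\xi(\xi+v-1)}{\xi+v}\ge\frac{(\xi-F(y))^2}{1+v}.$$

By (7) and (9), $\liminf\int_{-Y}^Y(X_k-H)\,dy\ge-Ce^{-Y/2}$ along the subsequence. Subtract this from (10), and use (8) and bounded convergence. We get

$$\limsup\int_{-Y}^Y\frac{(\xi_k-F)^2}{1+\kappa e^{-y}}\,dy\le Ce^{-Y/4}.$$

The left side is non-decreasing in $Y$, so it is zero for every $Y$. Along the subsequence, therefore, $\xi_k\to F$ and $X_k\to F/(F+v)=F$ in measure on bounded intervals.

By (7) and (9), $\int(F-H)\,dy=0$. But $F$ is the distribution function of $\ln\kappa+E$, where $E$ is a standard exponential variable. So this integral equals $-(\ln\kappa+1)$, and $\kappa=1/e$.

*Step 6: Convergence of the whole sequence.* By (8), (10) and $\int(F-H)\,dy=0$,

$$\limsup_k\int_{-Y}^Y|\xi_k-F|\,dy\le Ce^{-Y/4}+\int_{|y|>Y}|F-H|\,dy.$$

Letting $Y\to\infty$ shows that $\xi_k\to F$ in measure on bounded intervals, now along the whole sequence.

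Suppose that $\kappa_k\le\kappa'<1/e$ infinitely often. For these $k$ we have $X_k\ge\xi_k/(\xi_k+\kappa'e^{-y})-o(1)$. The first bound in (9) lets us apply Fatou's lemma to (7), giving

$$0\ge\int\Big(\frac{F}{F+\kappa'e^{-y}}-H\Big)dy>\int(F-H)\,dy=0,$$

a contradiction. Hence $\kappa_k\to1/e$, which is the claim about $T_k$. It follows that $X_k\to F$ in measure on bounded intervals. Finally, by (6), (9) and dominated convergence,

$$L^2R_k=\int|y|\,|H-X_k|\,g_k\,dy\ \longrightarrow\ \gamma\int|y|\,|H-F|\,dy=\frac\gamma2\,\mathbb E(E-1)^2=\frac\gamma2.\qquad∎$$

Since every $R_k$ is positive, we can read off the number of levels required.

**Corollary 1.** *Let $k^*(\varepsilon)=\min\{k:R_k\le\varepsilon\}$. As $\varepsilon\to0$,*

$$\ln k^*(\varepsilon)=(1+o(1))\sqrt{\gamma/(2\varepsilon)}.$$

*For Zipf$(\alpha)$ popularity, $\gamma=1/\alpha$.*

**Remark 1.** The logarithm has an intuitive source. In the large-cache limit, a single gap longer than $T_k$ between requests removes an item from all $k$ levels, and it then needs at least $k$ requests to return. So $k$-LRU in effect judges an item by the longest of about $k$ gaps. That statistic has relative fluctuations of order $1/\ln k$, whereas the sum of the same gaps has relative fluctuations of order $1/\sqrt k$.

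## V. Analysis of Mixing Time

**Theorem 2.** *For fixed $k$, as $m\to\infty$, the mixing time of $k$-LRU satisfies $t_{\rm mix}=\Omega(1/p_m)$ and*

$$t_{\rm mix}=\begin{cases}O\big((\ln m)^{2k}/p_m\big),&q=0,\\ O\big((\ln m)/p_m\big),&q>0.\end{cases}$$

The proof, in Appendix A, is a coupling argument that uses only Lemma 1.

**Corollary 2.** *For Zipf$(\alpha)$ popularity with $\alpha<1$, fixed $k$ and $n=\lfloor bm\rfloor$, the mixing time is $\Omega(n)$ and $O(n\ln^{2k}n)$.*

This follows because $1/p_m=\Theta(n)$ in that case.

**Remark 2.** The conductance bound of [1], which is evaluated there for fixed $m$, contains a factor $n^{\Theta(k^2m^2)}$. In our regime, a fixed number of meta-caches does not change the exponent of $n$ at all.

## VI. Analysis of Learning Time

### A. A Lower Bound for Every Number of Levels

Let

$$\mathcal T_m(\varepsilon)=p_m\,\inf_{k\ge1}\,t_{k\text{-LRU}}(\varepsilon).$$

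This is the best learning time of $k$-LRU, in units of $1/p_m$ requests, when $k$ may be tuned to $m$, $\varepsilon$ and the popularity law.

**Theorem 3.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,*

$$\liminf_{m\to\infty}\mathcal T_m(\varepsilon)\ge\frac{k^*(\varepsilon)}{2^{\alpha+1}}=\exp\Big((1+o(1))\sqrt{\frac{\gamma}{2\varepsilon}}\Big),$$

*where $o(1)$ refers to $\varepsilon\to0$.*

*Proof:* Let $\delta=\min(1,b-1)/2$ and $J=\{i:(1-\delta)m<i\le m\}$. For large $m$ we have $n-|J|\ge m$, so we may start with no item of $J$ in any level. Each of these items then needs at least $k$ requests to enter $S_k$, and has $p_i\le2^\alpha p_m$.

After $t\le k/(2^{\alpha+1}p_m)$ requests, Markov's inequality shows that each item of $J$ is absent from $S_k$ with probability at least $1/2$. By (3), the expected error is at least

$$\frac1{2m}\sum_{i\in J}(\lambda_i-1)\ \longrightarrow\ \frac12\int_{1-\delta}^1(f(u)-1)\,du=:\varepsilon_0.$$

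So for all large $m$, and simultaneously for all $k$, we have $p_mt_{k\text{-LRU}}(\varepsilon)\ge k/2^{\alpha+1}$. This settles every $k\ge k^*(\varepsilon)$.

Each of the finitely many $k<k^*(\varepsilon)$ has $R_k>\varepsilon$. By Proposition 1, its learning time is infinite for large $m$. ∎

### B. An Upper Bound

**Theorem 4.** *If $q>0$, there is $C$ such that, for all sufficiently small $\varepsilon$,*

$$\limsup_{m\to\infty}\mathcal T_m(\varepsilon)\le\exp(C/\sqrt\varepsilon).$$

The proof is in Appendix C. It uses the boundedness of the rates $\lambda_i$, and we do not prove this upper bound for $q=0$.

### C. Comparison with Counting

The algorithm COUNT divides the requests into blocks of equal length. During each block, its *target* is the set of the $m$ items requested most often in the previous block, with ties broken arbitrarily. A missed item is cached only if it is in the target, and it replaces an item outside the target. COUNT uses $n=O(m)$ counters.

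**Proposition 2.** *There is $C$ such that, for $0<\varepsilon<1$, all large $m$ and a suitable block length, $p_m\,t_{\rm COUNT}(\varepsilon)\le C/\varepsilon$.*

The proof is a routine estimate, given in Appendix D.

## VII. Conclusion

We studied large $k$-LRU caches with equal levels under independent Zipf and Zipf–Mandelbrot requests. For fixed $k$, the mixing time is within polylogarithmic factors of $1/p_m$. The stationary error, however, falls only as $1/\ln^2k$. Consequently, no choice of $k$ reaches a small error $\varepsilon$ in time subexponential in $\varepsilon^{-1/2}$, although counting needs only time $O(1/\varepsilon)$. It remains to determine whether the constant in the exponent of Theorem 3 is exact, and to extend Theorem 4 to $q=0$.

## Appendix A: Mixing Time of $k$-LRU

### A. Coupling Two Caches

Run two copies $S,S'$ from time $0$ with the same requests, and fix a level $l$. An item is *common* if it lies in both $S_l$ and $S'_l$ and has been requested since time $0$. Common items have the same relative order in both lists.

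Put a red token on each non-common item of $S_l$, and a blue token on each non-common item of $S'_l$. The two colors have the same count $d_l(t)$. If $d_l(t)=0$, the two lists agree. Set $d_0=0$.

A request for $i$ is *regular* if $i\notin S_{l-1}\triangle S'_{l-1}$. Up to exchanging the copies, a regular request affects tokens only in the following cases.

1. Item $i$ is in both lists. Any tokens on $i$ vanish.
2. Item $i$ is in level $l-1$ and in $S_l\setminus S'_l$. It becomes common, and $S'_l$ evicts an item $z'$. If $z'$ was common, we *move* the red token from $i$ to $z'$. Otherwise that token and the blue token on $z'$ vanish.
3. Item $i$ is in level $l-1$ and in neither list. Then $S_l$ evicts $z$ and $S'_l$ evicts $z'$. If both were common, then $z=z'$ and no token is affected. If neither was, the red token on $z$ and the blue token on $z'$ vanish. If only $z'$ was common, we move the red token from $z$ to $z'$.

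Thus regular requests create no tokens. At an irregular request we move no token, and instead delete and create tokens as needed. At most two are created, since at most one list has an insertion.

Call a token *ripe* if its item lies behind every common item in the token's list. A token moves only when the other list evicts a common item, which is then the least recent common item. This gives two properties.

- **(P1)** A token that has just moved is ripe. A ripe token stays ripe until it vanishes or its current item is requested.
- **(P2)** No token can move while a token of the other color is ripe.

At time $t$, group the tokens into $d_l(t)$ red–blue pairs. Let $\mathcal F_t$ be the history up to $t$, let $\mathcal B$ be an exceptional event, and let $I$ count the irregular requests in $(t,t+h]$. Suppose that for each pair, with conditional probability at least $c$, either one of its tokens vanishes by time $t+h$ or $\mathcal B$ occurs. Counting tokens gives

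$$\mathbb E[d_l(t+h)\mid\mathcal F_t]\le(1-c/2)\,d_l(t)+\mathbb E[I\mid\mathcal F_t]+m\,\mathbb P(\mathcal B\mid\mathcal F_t). \tag{11}$$

### B. Proof of Theorem 2

Let $\Lambda=(10/a)\ln m$ if $q=0$, and $\Lambda=f(0)$ if $q>0$. Put $h=\min(a,1/\Lambda)$. Let $\mathcal B$ be the event that some interval of length $a$ in $[0,m]$ is not quiet, or contains no request for some item with $\lambda_i>\Lambda$. By Lemma 1 and a union bound over a grid of mesh $a/2$,

$$\mathbb P(\mathcal B)\le O(m)\big(e^{-c_0m}+nm^{-5}\big)=O(m^{-3}).$$

Outside $\mathcal B$, no item with $\lambda_i>\Lambda$ is evicted during $[a,m]$. So no token moves to such an item in that period.

Fix a window $(t,t+h]\subset[a,m]$ and one pair of tokens. Realize the requests in this window as follows. Each item $i$ has its own Poisson clock of rate $\lambda_i$, and each of the two tokens has an auxiliary clock of rate $\Lambda$. An item is requested when its own clock rings, with one exception. While one of the two tokens, having moved since time $t$, sits on an item $z$ with $\lambda_z\le\Lambda$, we ignore the clock of $z$. Instead, $z$ is requested with probability $\lambda_z/\Lambda$ at each ring of the token's clock. Whatever the history, each item $i$ is requested at rate $\lambda_i$, so the law of the requests is unchanged.

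Consider the event that the clocks of the two initial items each ring at least $k$ times, and that neither auxiliary clock rings. Its probability is at least

$$c=e^{-2}\Big(e^{-f(b)h}\frac{(f(b)h)^k}{k!}\Big)^2=\Theta(h^{2k}).$$

Suppose that this event occurs, that $\mathcal B$ does not, and that neither token vanishes. Then both tokens move, since by Lemma 1 the $l$-th request for an initial item would make it common. After a token has moved, its current item is never requested in the window, so it stays ripe by (P1). The later of the two first moves then contradicts (P2). Hence (11) holds with this $c$.

Once $d_1=\dots=d_{l-1}=0$, these counts remain zero and all requests are regular at level $l$. Restrict to this event and iterate (11) over $N=\lceil4\ln m/c\rceil$ windows. The probability that this event holds but $d_l$ is still positive afterwards is at most

$$m(1-c/2)^N+2m\,\mathbb P(\mathcal B)/c=O(1/m).$$

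Treat the levels in turn, and put $t_m=a+kNh=O(h^{1-2k}\ln m)$. Uniformly over the two initial states,

$$\mathbb P\big(S(t_m)\ne S'(t_m)\big)=O(1/m). \tag{12}$$

In particular, the stationary distribution is unique for large $m$. With probability $1-o(1)$, at most $2t_m/p_m$ requests arrive by time $t_m$. This proves both upper bounds.

For the lower bound, take $J$ from the proof of Theorem 3. Compare a start with $S_k\cap J=\emptyset$ and a start with $J\subset S_k$. The argument of Lemma 1 gives $a'>0$ such that, with probability $1-o(1)$, the first $\lfloor a'/p_m\rfloor$ requests involve fewer than $|J|/3$ distinct items. Then $|S_k\cap J|$ is below $|J|/3$ from the first start, and above $2|J|/3$ from the second. The two laws are at distance $1-o(1)$, so they cannot both be within $1/4$ of stationarity. ∎

## Appendix B: Stationary Distribution of $k$-LRU

Here $k$ is fixed, and constants may depend on it.

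### A. The TTL System

Extend the request processes to all real times. Following [3], define sets $U_1(t),\dots,U_k(t)$, with $U_0=[n]$, by the insertion rule of $k$-LRU and no capacity limit. Instead, an item expires from level $l$ when time $T_l$ has elapsed since its last request. A gap longer than $T_k$ erases an item's state, so this defines a stationary process in which items are independent.

Consider an item of rate $\lambda$. Since the $T_l$ increase, it is absent from levels $1,\dots,l$ when it expires from level $l$. Let $\tilde D_l$ be the mean number of requests from such a state up to and including its insertion into level $l$. Then $\tilde D_1=1$.

After that insertion, the next request starts afresh with probability $u=e^{-\lambda T_l}$, and otherwise puts the item in level $l+1$. So $\tilde D_{l+1}$ is finite and satisfies

$$\tilde D_{l+1}=\tilde D_l+(1-u)+u\tilde D_{l+1}.$$

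By (5), $\tilde D_l=D_l$. Between consecutive expiries from level $l$ there are thus on average $D_l$ misses and $e^{\lambda T_l}-1$ hits at that level. Poisson arrivals see time averages, so

$$\mathbb P(i\in U_l(t))=x_l(\lambda_i).$$

The function $x_l\circ f$ is bounded and monotone, so (4) gives $\sum_ix_l(\lambda_i)=m+O(1)$. By independence, $Z_l(t)=|U_l(t)|-m$ satisfies $\mathbb E|Z_l(t)|=O(\sqrt m)$.

### B. Comparison with the True Cache

Start $k$-LRU at time $0$ from the sets $U_l(0)$, adjusted to size $m$ by adding or removing items. Order each level by last request time. Let $\Delta_l(t)=|S_l(t)\triangle U_l(t)|$.

**Lemma 2.** *For each $l\le k$ there is $\beta_l>0$ such that $\sup_{0\le t\le2t_m}\mathbb E\Delta_l(t)=O(m^{1-\beta_l})$.*

*Proof:* We use induction on $l$, starting from $\Delta_0=0$ and $\beta_0=1/2$. Write $T=T_l$. Consider a step $(t,t']$ of length $\eta\le\min(a,T_1/2)$, and suppose that it is quiet.

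Let $\theta_i$ be the last request time of $i$ up to $t$. Define two exceptional sets:

- $B$ consists of the items requested during the step while in $S_{l-1}\triangle U_{l-1}$.
- $W$ consists of the items requested during the step that have $\theta_i\in(t-T,t'-T]$.

After its first request in the step, an item cannot leave either system during the step. If $i\notin B$, each of its requests has the same admission decision in both systems. So any discrepancy of $i$ at $t'$ was already present just before its first request in the step, if there is one. Hence a new discrepancy outside $B$ arises only as follows: the item was in $S_l(t)\cap U_l(t)$, and left one of these sets before any request for it in the step.

Let $\tau$ be the earliest last-request time among the items of $S_l(t')$.

*Case 1: $\tau>t'-T$.* A new member $i\notin B$ of $S_l\setminus U_l$ expired during the step, so $\theta_i\in(t-T,t'-T]$. It lies in $S_l(t')$ although $\theta_i<\tau$, so it was requested during the step. Thus $i\in W$.

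*Case 2: $\tau\le t'-T$.* A new member $i\notin B$ of $U_l\setminus S_l$ was evicted as the least recent item, so $t-T<\theta_i<\tau\le t'-T$. It lies in $U_l(t')$, so it was requested during the step. Again $i\in W$.

In either case, one of the two set differences grows by at most $|B|+|W|$. Since

$$\Delta_l=2|S_l\setminus U_l|+Z_l=2|U_l\setminus S_l|-Z_l,$$

we obtain

$$\Delta_l(t')\le\Delta_l(t)+2|B|+2|W|+|Z_l(t)|+|Z_l(t')|. \tag{13}$$

Now $\mathbb E|W|\le\sum_i(\lambda_i\eta)^2e^{-\lambda_iT/2}=O(m\eta^2)$. Put $\beta=\beta_{l-1}/(1+\alpha)$. Items with $i>m^{1-\beta}$ have rate $O(m^{\alpha\beta})$, so the induction hypothesis gives

$$\mathbb E|B|\le m^{1-\beta}+O(m^{\alpha\beta})\int_t^{t'}\mathbb E\Delta_{l-1}(s)\,ds=O(m^{1-\beta}).$$

A step that fails to be quiet adds at most $ne^{-c_0m}$ in expectation.

Any time up to $2t_m$ is reached in $O(t_mm^{\beta/2})$ steps of length at most $m^{-\beta/2}$. By (13), each step adds $O(m^{1-\beta})$ to $\mathbb E\Delta_l$. Initially $\mathbb E\Delta_l(0)=O(\sqrt m)$, and $t_m$ is polylogarithmic in $m$. So $\beta_l=\beta/3$ works. ∎

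**Proof of Proposition 1:** Let $\pi_i$ be the stationary probability that $i\in S_k$. By (12) and Lemma 2,

$$\sum_i|\pi_i-x_k(\lambda_i)|\le O(n/m)+\mathbb E\Delta_k(t_m)=o(m).$$

By (3), the stationary expected error is $m^{-1}\sum_i|\lambda_i-1|\,|\mathbf 1\{i\le m\}-\pi_i|$. For fixed $\delta\in(0,1)$, the terms with $i>\delta m$ have bounded rates. Their contribution converges to the part of (6) with $\lambda<f(\delta)$.

For the remaining terms, Lemma 1 gives

$$\lambda_i(1-\pi_i)\le\lambda_i\,\mathbb P(\operatorname{Poisson}(a\lambda_i)<k)+\lambda_ie^{-c_0m}=O(1).$$

They contribute $O(\delta)$. Letting $\delta\to0$ finishes the proof. ∎

We also need a bound on the ages of cached items.

**Lemma 3.** *Let $r=T_k+1$ and $1\le l\le k$. In a stationary cache, with probability $1-o(1)$, every item of $S_l(r)$ was requested during $(0,r]$.*

*Proof:* By (12), it suffices to consider the chain of Lemma 2 on the interval $(t_m,s]$, where $s=t_m+r$. Write $T=T_l$.

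Let $V$ be the set of items of $U_l(s-T)$ that are requested in $(s-T-1,s-T]$ but not in $(s-T,s]$. Each item with $m/2\le i\le m$ lies in $V$ independently, with probability bounded below. Indeed, it suffices that the item receives $l$ requests in the $\min(1,T_1)$ time units before $s-T$, and then none until $s$. So $|V|\ge c_1m$ with probability $1-o(1)$, for some $c_1>0$.

Suppose that some item of $S_l(s)$ was not requested in $(s-r,s]$. It was then present throughout that interval, so no more recent item was evicted from $S_l$. Hence $V\cap S_l(s-T)\subset S_l(s)\setminus U_l(s)$, and

$$|V|\le\Delta_l(s-T)+\Delta_l(s).$$

By Lemma 2 and Markov's inequality, this has probability $o(1)$. ∎

## Appendix C: Upper Bound on the Learning Time

**Proof of Theorem 4:** All rates are at most $\Lambda=f(0)<\infty$. Fix $k$, and put

$$r=T_k+1,\qquad h=2r,\qquad c=e^{-2\Lambda h}.$$

Use the coupling of Appendix A, with $S$ started arbitrarily and $S'$ stationary.

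Fix a level $l$ and a time $t$. Let $\mathcal B$ be the event that, at time $t+r$ or $t+2r$, the list $S'_l$ contains an item not requested in the preceding $r$ time units. By Lemma 3, $\mathbb P(\mathcal B)=o(1)$ as $m\to\infty$, uniformly in $t$.

For any pair of tokens, their current items are requested at total rate at most $2\Lambda$. So with conditional probability at least $c$, no such request occurs in $(t,t+h]$. Suppose that this happens, that $\mathcal B$ does not occur, and that neither token vanishes.

At time $t+r$ the red token is ripe. If it has moved, this follows from (P1). If it has not, its item was not requested in $(t,t+r]$, while every common item was. It then stays ripe until $t+2r$. The blue token must move during $(t+r,t+2r]$, since otherwise its item would witness $\mathcal B$. This contradicts (P2).

Thus (11) applies. Irregular requests occur at rate at most $2\Lambda d_{l-1}$. With $\delta_l(t)=\mathbb E d_l(t)/m\le1$, we get

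$$\delta_l(t+h)\le(1-c/2)\,\delta_l(t)+2\Lambda\int_t^{t+h}\delta_{l-1}(s)\,ds+o(1).$$

Let $M=8\Lambda h/c$. We claim that, uniformly in $t$ and in the initial state,

$$\delta_l(t)\le M^le^{-ct/(4h)}+o(1).$$

This is trivial for $l=0$ and for $t\le h$. The induction step, on $l$ and on $\lfloor t/h\rfloor$, follows from $1-c/2+2\Lambda h/M=1-c/4\le e^{-c/4}$. The $o(1)$ terms sum geometrically.

At time $t^*=(4h/c)(k\ln M+\ln k)$ we therefore have $\delta_k(t^*)\le1/k+o(1)$. By Proposition 1, the expected error at that time is at most $R_k+\Lambda/k+o(1)$. One request changes the error by at most $\Lambda/m$, and the number of requests by time $t^*$ has standard deviation $O(\sqrt m)$. So the same bound holds after exactly $\lceil t^*/p_m\rceil$ requests.

By Theorem 1, $T_k\le\ln k+2$ for large $k$. Hence $t^*\le k^{C'}$, with $C'$ independent of $k$. Finally, choose $k=\lceil\exp\sqrt{\gamma/\varepsilon}\,\rceil$. As $\varepsilon\to0$, Theorem 1 gives $R_k+\Lambda/k=(1/2+o(1))\varepsilon$, and the result follows. ∎

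## Appendix D: Learning Time of COUNT

**Proof of Proposition 2:** Let the block length be the integer $\theta/p_m$, where $4\le\theta\le m$. Let $N_i$ count the requests for $i$ in a full block, and put $Y_i=N_i/\theta-\lambda_i$. The binomial moments give $\mathbb EY_i^2\le\lambda_i/\theta$ and $\mathbb EY_i^4\le C\lambda_i^2/\theta^2$.

The resulting target $V$ satisfies $\sum_{i\in V}N_i\ge\sum_{i\le m}N_i$. Hence $m\operatorname{err}(V)\le\sum_{i\in V\triangle[m]}|Y_i|$. Doubling this inequality and subtracting the identity for $m\operatorname{err}(V)$ in (3) gives

$$m\operatorname{err}(V)\le\sum_i\big(2|Y_i|-|\lambda_i-1|\big)_+.$$

The $O(m/\sqrt\theta)$ items with $|i-m|\le m/\sqrt\theta$ have bounded rates, and each contributes $O(1/\sqrt\theta)$ in expectation. Every other item contributes at most

$$\frac{16\,\mathbb EY_i^4}{|\lambda_i-1|^3}\le\frac{Cm^3}{\theta^2|i-m|^3}.$$

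Summing gives $\mathbb E\operatorname{err}(V)=O(1/\theta)$.

At the end of the next block, the cache contains every item of $V$ that was requested in that block. Its expected error is at most

$$\mathbb E\operatorname{err}(V)+\frac1m\sum_i\lambda_ie^{-\theta\lambda_i}=O(1/\theta).$$

Within any block, the cache lies between the intersection and the union of its starting content and its target. By (3), its error is at most the sum of their errors. So from any initial state, the expected error is $O(1/\theta)$ at all times after $3\theta/p_m$ requests. Take $\theta$ of order $1/\varepsilon$. ∎
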